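# Free Energies and Their Errors from States That Never Equilibrate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Umbrella sampling and related methods pool trajectories from many thermodynamic states, usually through the Multistate Bennett Acceptance Ratio (MBAR). Error estimates for MBAR apply once every trajectory is much longer than the relaxation time of its state. When a state straddles a barrier this condition can fail, and both the free energy and its error bar can be wrong. In this work we remove the condition. We assume that each chain forgets its position within given cells of configuration space, and we place no bound on the barriers between cells. The chains may be nonreversible and may start anywhere. For an estimator built on the network of observed transitions, we prove a finite-sample error bound expressed in the transition counts. We also prove a central limit theorem that is uniform over all such dynamics, with a variance estimator that splits into contributions from individual states. The finite-sample bound has two terms, a resistance and a path length, and we show that both are unavoidable. The estimator decides by itself which parts of each trajectory to use, so no states have to be removed by hand.

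## I. Introduction

Free energy calculations commonly divide a hard sampling problem among many biased simulations and recombine the results with MBAR [1,2]. For independent samples the statistics of this procedure are well understood [3], and central limit theorems (CLTs) extend the theory to Markov chains [4–6].

Li, Van Koten, Dinner and Thiede [7] used such a CLT to attribute the error of MBAR to individual states. Their umbrella sampling study of the alanine dipeptide exposed two difficulties. The estimated error was about a third of the spread between replicates, which they ascribed to poorly estimated autocorrelation times. Moreover, discarding high-free-energy states, such as those split by a barrier, reduced the error threefold. They left a systematic rule for discarding states open. Both difficulties concern runs that are not long compared with the slowest relaxation time, and a CLT for fixed chains does not describe such runs.

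Recent finite-sample work is also built on equilibrium within states. Lee, Santana-Gijzen and Weare [8] bound the error of umbrella sampling using independent, nearly equilibrated samples from rapidly mixing windows. Micaletto [9] gives finite-sample bounds for classification estimators and describes the MBAR variance through an electrical network of equilibrium overlaps. Fully empirical intervals are known for a single finite reversible chain, but they require the whole chain to be explored [10].

The idea of using only local equilibrium is older. It underlies umbrella integration [11], transition-based reweighting [12–14] and stratified WHAM [15], and our estimator belongs to this family. The transition-based methods model the motion between cells as a Markov chain. We know of no error guarantee for any of these methods that is uniform in the barrier heights.

Here we prove such guarantees on general state spaces, without a Markov model for the cells. The main obstacle is statistical. Without mixing, the transition counts do not concentrate, so the weights of the estimator depend on the same noise that they multiply. We resolve this by perturbing the counts at random. Randomized selection is familiar in adaptive data analysis [16], and we combine it with Nummelin's splitting construction [17]. The new point is that conditioning on Gamma-perturbed counts leaves most regeneration cycles exactly independent and almost unbiased.

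## II. Background on Multistate Sampling

### A. States and cells

Let $q$ be an unnormalized density on a standard Borel space. State $k\in\{1,\dots,L\}$ has density $\pi_k\propto\psi_kq$, where $\psi_k$ is a known biasing function. Like MBAR, our estimator uses the trajectories and the $\psi_k$ but does not evaluate $q$.

Fix disjoint *cells* $B_1,\dots,B_J$ with finite free energies $-u_i$, where
$$u_i=\log\int_{B_i}q(x)\,dx .$$
We wish to estimate $\Delta=u_a-u_b$, the free energy of cell $b$ relative to cell $a$ in thermal units.

For each state we observe $X^k_1,\dots,X^k_T$, a Markov chain with kernel $P_k$. One step is the interval between recorded frames. The trajectories are independent and have arbitrary starting points. Each $P_k$ is positive Harris recurrent with invariant density $\pi_k$. This is a qualitative condition and does not limit the relaxation time.

### B. Local mixing

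Some quantitative assumption is needed, since a cell could hide a pocket of large weight that no trajectory finds. For each state we specify a set $V_k$ of *usable* cells.

**Assumption II.1.** There are $\beta\in(0,1]$ and $K\ge1$ such that, for each $k$ and $i\in V_k$:

1. $P_k(x,\cdot)\ge\beta\nu_{k,i}$ for all $x\in B_i$, for some probability measure $\nu_{k,i}$;
2. $0<\sup_{B_i}\psi_k\le K\inf_{B_i}\psi_k<\infty$.

The first condition says that each usable cell is a small set [18]. The measures $\nu_{k,i}$ need not be known. The second condition can be arranged by subdividing cells on which $\log\psi_k$ is bounded. For a chain on a finite set, with points as cells, both hold with $\beta=K=1$. No bound is placed on the rates of passage between cells.

## III. The Network Estimator

State $k$ makes a *transition* from $i$ to $j\ne i$ when it visits the usable cell $B_j$ and its last visit to a usable cell was to $B_i$. An *edge* is a triple $e=(k,i,j)$ with $i<j$ in $V_k$. The edges form a multigraph on the cells. A *unit flow* is a vector $\theta$ such that
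$$\sum_{e=(k,i,j)}\theta_e(v_i-v_j)=v_a-v_b\qquad\text{for all }v\in\mathbb R^J .$$

Fix $\delta\in(0,1)$, put
$$\Lambda=\log(2LJT/\delta),\qquad m=\lceil100\Lambda\rceil,$$
and assume $T\ge2m$. The estimator has four steps.

1. **Stop.** In each state, mark each time step independently with probability $3m/(2T)$. Use the trajectory up to the $m$th such mark, at time $T_k$. With high probability $T/2\le T_k\le T$.

2. **Count and perturb.** Let $N_e$ be the number of transitions on $e$, in either direction, up to time $T_k$. Draw independent Gamma variables $\Gamma_e$ of shape $m$ and scale one, and set
$$\hat N_e=mN_e/\Gamma_e .$$
Let $E_k$ be the set of edges of state $k$ with $\hat N_e>0$, and put
$$D_k=|E_k|,\qquad \gamma_k=K^2D_k\Lambda^2/\beta .$$

3. **Choose weights.** Retain the edges $e\in E_k$ with $\hat N_e\ge C_0\gamma_k$, where $C_0$ is an absolute constant. Choose a unit flow $\theta$ on the retained edges by any measurable rule that depends only on $\hat N$.

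4. **Combine.** Set
$$S_{k,i}=\sum_{t\le T_k}\frac{\mathbf 1_{B_i}(X^k_t)}{\psi_k(X^k_t)},\qquad Y_e=\log\frac{S_{k,i}}{S_{k,j}},\qquad \hat\Delta=\sum_e\theta_eY_e. \tag{1}$$

No estimate is reported if the retained edges do not connect $a$ to $b$, or if some $T_k$ exceeds $T$.

To obtain an error bar, mark $m$ transitions of each edge in $E_k$, chosen uniformly with replacement. Cut each trajectory after every marked step, including the marks from step 1, and call the parts *batches*. Let $S^s_{k,i}$ be the contribution of batch $s$ to $S_{k,i}$. Define
$$\hat\sigma^2=\sum_{k=1}^L\hat\sigma_k^2,\qquad 
\hat\sigma_k^2=\sum_s\Bigg[\sum_{e=(k,i,j)}\theta_e\Big(\frac{S^s_{k,i}}{S_{k,i}}-\frac{S^s_{k,j}}{S_{k,j}}\Big)\Bigg]^2. \tag{2}$$
This is a batch-means formula whose batches follow the transitions. It requires no autocorrelation time.

## IV. Error Analysis without Equilibration

### A. A finite-sample bound

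**Theorem IV.1.** There are absolute constants $C_0$ and $C$ such that the following holds under Assumption II.1. With probability at least $1-\delta$, any reported estimate satisfies
$$|\hat\Delta-\Delta|\le CK\sqrt{\frac{\log(2/\delta)}{\beta}}\Bigg[\sum_{k}\Big(\sum_{e\in E_k}\frac{|\theta_e|}{\sqrt{\hat N_e}}\Big)^2\Bigg]^{1/2}+C\sum_k\gamma_k\sum_{e\in E_k}\frac{|\theta_e|}{\hat N_e}. \tag{3}$$

Apart from $\beta$, $K$ and absolute constants, the right side is determined by the observed network. It involves no relaxation time and no distance from equilibrium. Minimizing it over $\theta$ is a convex problem.

To interpret it, put
$$r^2=\sum_e\theta_e^2/\hat N_e .$$
The minimum of $r^2$ over unit flows is the effective resistance between $a$ and $b$ when the counts are viewed as conductances [19]. The bracketed factor in (3) is at most $r\max_k\sqrt{D_k}$, so its loss relative to $r$ does not grow with the number of states. The second term is a weighted path length and is of second order in the inverse square roots of the counts.

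### B. A uniform central limit theorem

The next result shows that (2) has the correct constant.

**Theorem IV.2.** Fix $L,J,K,\beta$ and let $T\to\infty$ with $\delta=1/T$. The densities, kernels and starting points may vary arbitrarily with $T$, subject to Assumption II.1. Use only edges with $\hat N_e\ge\Lambda^5$. Then, on an extension of the probability space, there is a standard normal variable $Z$, independent of $\hat N$, such that for every $\epsilon>0$,
$$\mathbb P\big(\text{an estimate is reported and }|\hat\Delta-\Delta-\hat\sigma Z|>\epsilon r\big)\longrightarrow0. \tag{4}$$
Moreover, $\hat\sigma/r$ is bounded in probability.

Thus the interval $\hat\Delta\pm(z\hat\sigma+\epsilon r)$ is asymptotically valid at the normal level corresponding to $z$. If an estimate is reported with probability tending to one and $\hat\sigma/r$ stays away from zero, then $(\hat\Delta-\Delta)/\hat\sigma$ converges to a standard normal. This version of the procedure does not need the values of $\beta$, $K$ or $C_0$.

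Because the kernels may change with $T$, the theorem covers states that equilibrate, states that cross a barrier a few times, and states that never cross. As in [7], the variance is a sum of contributions $\hat\sigma_k^2$ from the states.

### C. Both terms are necessary

**Theorem IV.3.** Take any connected multigraph with $L$ edges, two vertices $a\ne b$, numbers $n_e\ge1$, and $T\ge4\max_en_e$. Put
$$W=\min_{\text{unit flows }\theta}\Bigg[\Big(\sum_e\frac{\theta_e^2}{n_e}\Big)^{1/2}+\sum_e\frac{|\theta_e|}{n_e}\Bigg].$$
There are two problems with one state per edge, $\beta=K=1$, and the same cells, biasing functions and starting points, such that:

1. their values of $\Delta$ differ by $W/22$;
2. the laws of their trajectories are within total variation distance $1/10$;
3. in the first problem, each state has probability at least $0.9$ of remaining in the two cells of its edge, and given this it switches between them independently at each step with probability $(n_e/T)/(1-1/(10T))$.

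Consequently, any interval computed from the trajectories and biasing functions that has coverage $0.9$ in both problems has length at least $W/22$ with probability at least $0.7$ in the first.

To compare this with (3), suppose that each edge belongs to a bundle of at least $C\log(L/\delta)$ parallel edges with a common $n_e\ge C\Lambda^2$. With high probability, half of each bundle is then retained with counts of order $n_e$. Since $D_k\le1$, the two terms in (3) match those in $W$ up to factors of order $\sqrt{\log(2/\delta)}$ and $\Lambda^2$.

The two terms have different origins. The resistance measures sampling noise. The path length measures uncertainty about where a trajectory would have returned after an excursion that outlasted the run. The proofs of all three theorems are in the supplement.

## V. Applications

### A. Bifurcated states

Take three points $a,c,b$ with $q=(1,1,2)$, and two states with $\psi_1=\psi_2=1$, both started at $c$. The first kernel resamples from $q$ within $\{a,c\}$ and holds at $b$. The second resamples within $\{c,b\}$ and holds at $a$. To make them ergodic, let each draw from $q$ on all three points with probability $T^{-2}$ per step.

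With probability tending to one, no such draw occurs. MBAR then converges to $\log(3/4)$, whereas $\Delta=\log(1/2)$. Each trajectory looks like an independent sample, so an error bar based on autocorrelations is of order $T^{-1/2}$. Removing a state cannot help, because neither state visits both $a$ and $b$.

The estimator (1) uses the edge $ac$ from the first state and the edge $cb$ from the second. It has error of order $T^{-1/2}$ and a valid error bar.

### B. Removing states

Discarding states only restricts the flows available in (3). At fixed $\Lambda$, the minimized bound is therefore no larger than the bound for any subset of the states, including a subset chosen after seeing the data. When the chains do equilibrate, we can also compare directly with MBAR.

**Corollary V.1.** Suppose the space is finite, the cells are its points, and all points in the support of $\pi_k$ are usable. Let the $P_k$ be fixed and reversible with nonnegative spectrum, take $\delta=1/T$, and let $\theta$ minimize $r$. Then the asymptotic variance of $\hat\Delta$ is at most three times that of MBAR on any subset of the states that determines $\Delta$, with any fixed weights.

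*Proof.* Put $c_e=\pi_k(i)P_k(i,j)$, and let $R$ be the effective resistance between $a$ and $b$ for these conductances. For centered $g$, the asymptotic variance of its average in state $k$ lies between $Q_k(g)$ and $2Q_k(g)$, where
$$Q_k(g)=\langle g,(I-P_k)^{-1}g\rangle_{\pi_k}.$$
By Thomson's principle, $Q_k(g)$ is the least energy $\sum\theta_e^2/c_e$ of a flow in state $k$ with divergence $\pi_kg$.

MBAR is a differentiable function of the histograms and is exact on exact histograms, for every $q$. Differentiating this identity in $\log q$ shows that its centered gradients $g_k$ satisfy $\sum_k\pi_kg_k=\mathbf 1_a-\mathbf 1_b$. The corresponding flows together form a unit flow, so its asymptotic variance is at least $R/T$.

For our estimator, $T_k/T\to2/3$ and $\theta$ converges to the electrical flow for $c$. Linearizing (1) bounds its asymptotic variance by $(3/2T)\cdot2R$. ∎

### C. Two-dimensional umbrella sampling

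Suppose the retained network contains a square grid of side $\sqrt L$, with about $N$ transitions per edge and boundedly many edges per state. Between opposite corners there is a unit flow with $\sum\theta_e^2=O(\log L)$ and $\sum|\theta_e|=O(\sqrt L)$ [19]. For fixed $\beta$, $K$ and $\delta$, the error is therefore
$$O\Big(\sqrt{\log L/N}+\Lambda^2\sqrt L/N\Big).$$
Bounding each edge separately and adding the bounds would give $\sqrt{L\Lambda/N}$. Theorem IV.1 retains the benefit of parallel paths even though the weights come from the same unequilibrated data.

## VI. Conclusions

We have shown that a free energy difference and its error can be estimated from trajectories that never equilibrate. Under local mixing, observed transition counts replace the relaxation times of the states. The result gives a systematic alternative to removing states and an error bar that remains valid in the presence of barriers.

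Several limitations remain. The cells must satisfy Assumption II.1, and independence between trajectories excludes replica exchange. The constants in (3) are not optimized, and its first term can exceed the resistance bound by $\max_k\sqrt{D_k}$. Our lower bound uses nonreversible kernels, so the path-length term might be reducible for reversible ones. We have not tested the estimator numerically.

---

# Supplement

## S1. Derivation of the Error Expansion

### A. Outline and conventions

We first divide a trajectory into independent cycles between two cells. We then show that conditioning on $\hat N$ amounts to conditioning on a small number of marks. Cycles without marks remain independent, and this gives an expansion of each $Y_e$.

Extend all trajectories to infinite length. We fix a state $k$ and often omit its index. The constants $c,C>0$ are absolute and do not depend on $C_0$, which is chosen last.

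We use the following standard fact. If a centered variable $\xi$ satisfies $\mathbb P(|\xi|>Kx)\le Ce^{-cx}$, then
$$\log\mathbb Ee^{z\xi}\le Cz^2K^2\qquad\text{for }|z|\le1/(CK). \tag{S1}$$
Hence a sum of $n$ independent such variables is at most $CK(\sqrt{n\Lambda}+\Lambda)$ in absolute value, except with probability $e^{-3\Lambda}$ (Bernstein's inequality).

### B. Regeneration cycles

Whenever $X_t$ lies in a usable cell $B_i$, toss a coin with heads probability $\beta$. On heads, draw $X_{t+1}$ from $\nu_i$ and call $t$ an *$i$-regeneration*. On tails, use the residual kernel $(P-\beta\nu_i)/(1-\beta)$. This leaves the law of $X$ unchanged [17].

Fix an edge $e=(k,i,j)$. A *cycle* starts just after an $i$-regeneration, passes the next $j$-regeneration, and ends with the first $i$-regeneration after that. The trajectory splits into *pieces*: an initial segment ending at the first $i$-regeneration, followed by independent, identically distributed cycles.

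By the ergodic theorem and the law of large numbers, the expected sum of $f(X_t)$ over a cycle is proportional to $\int f\pi_k$. There is therefore a constant $\ell$ such that
$$A(I)=\ell e^{-u_i}\sum_{t\in I}\frac{\mathbf 1_{B_i}(X_t)}{\psi(X_t)},\qquad A'(I)=\ell e^{-u_j}\sum_{t\in I}\frac{\mathbf 1_{B_j}(X_t)}{\psi(X_t)}$$
both have mean one when $I$ is a cycle. Write $A_*,A'_*$ for their values on $[1,T_k]$. Then
$$Y_e-(u_i-u_j)=\log(A_*/A'_*).$$

**Lemma S1.1.** On any given piece, $\mathbb P(A>Kx)$ and $\mathbb P(A'>Kx)$ are at most $4e^{-x/8}$. The number of transitions on $e$ in the piece is stochastically bounded by twice the sum of two independent geometric variables of mean $1/\beta$.

*Proof.* Let $p$ be the probability that, after a $j$-regeneration, the next regeneration in $\{i,j\}$ is of type $i$. The number $G$ of $j$-regenerations in a cycle is geometric with mean $1/p$. In the initial segment it is stochastically smaller.

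Let $V$ count visits to $B_j$ in the piece. For a cycle, Wald's identity gives $\mathbb EV=1/(\beta p)$. Assumption II.1 then gives $A'\le K\beta pV$ on every piece. The coins at successive visits to $B_j$ are independent, so for $v=x/(\beta p)$,
$$\mathbb P(V\ge v)\le\mathbb P(G\ge\beta v/2)+\mathbb P\big(\mathrm{Bin}(\lceil v\rceil,\beta)<\beta v/2\big)\le e^{1-x/2}+e^{-x/8}.$$
The number of $i$-regenerations in a cycle is also geometric, and the initial segment has exactly one. The same argument therefore applies to $A$.

For the last claim, call a visit to $B_i\cup B_j$ an *entrance* if the previous such visit was to the other cell. Entrances alternate between the two cells and include all transitions on $e$. A piece has ended once an entrance to $B_j$ and a later entrance to $B_i$ have both produced heads. ∎

### C. Conditioning on the perturbed counts

Put $\lambda_e=m/\hat N_e\in(0,\infty]$. For a fixed vector $\lambda$, define a law $\mathbb P^\lambda$ as follows. The trajectory, coins and time marks have their original law. In addition, each transition on an edge $e$ receives an independent Poisson number of $e$-marks with mean $\lambda_e$, or one mark if $\lambda_e=\infty$.

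Let $\mathcal M$ be the event that, up to time $T_k$, there are exactly $m$ marks for each edge with $\lambda_e<\infty$ and none for the other edges.

**Lemma S1.2.** Given $\hat N$, the marked trajectory of Section III, up to time $T_k$ and with its coins, has law $\mathbb P^\lambda(\,\cdot\mid\mathcal M)$.

*Proof.* Given the trajectory, $\lambda_e=\Gamma_e/N_e$ has density
$$\frac{N_e^m\lambda_e^{m-1}e^{-N_e\lambda_e}}{(m-1)!}=\frac m{\lambda_e}\cdot\frac{(N_e\lambda_e)^me^{-N_e\lambda_e}}{m!}$$
on $(0,\infty)$, and it is infinite exactly when $N_e=0$. As a function of the trajectory, the likelihood of $\lambda$ is thus proportional to the conditional probability of $\mathcal M$ under $\mathbb P^\lambda$. Bayes' rule gives the claim for the trajectory. Given their total, Poisson marks are placed independently and uniformly, as in Section III. ∎

Let $\tau_1<\tau_2<\cdots$ be the marked times and put $\tau_0=0$. Batch $s$ is $(\tau_{s-1},\tau_s]$, and there are at most
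$$M=m(D_k+1)$$
batches. Let $\Upsilon_t$ record $X_t$, its coin, its marks, and the last usable cell visited up to time $t$. Let $\mathcal S$ be generated by $\hat N$ and the sequences $(\Upsilon_{\tau_s})_s$ of all states. The times $\tau_s$ themselves are not included.

For the fixed edge $e$, let $I_s$ indicate that $[\tau_{s-1},\tau_s)$ contains an $i$-regeneration. If it does, start forming cycles at the first one, and call those that precede the first marked cycle *counted*. Let $n_s$ be their number and $n=\sum_sn_s$. Finally, let $\rho$ be the $\mathbb P^\lambda$-probability that a cycle contains a mark. The time marks ensure that $\rho\ge1/T$.

**Lemma S1.3.** Given $\mathcal S$, all batches of all states are independent. For a fixed edge, $n_s=I_sG_s$, where the $G_s$ are independent of each other and of the $I_s$, with $\mathbb P(G_s\ge x)=(1-\rho)^x$ for integers $x\ge0$. Given also the $I_s$ and $G_s$, the counted cycles are independent, and each has the law of a cycle conditioned to contain no mark.

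*Proof.* Under $\mathbb P^\lambda$, the process $\Upsilon$ is a Markov chain. Its excursions between marked times are independent given their endpoints, and $\mathcal M$ depends only on those endpoints. Lemma S1.2 and independence of the states give the first claim.

After an $i$-regeneration, the cycles together with their marks are independent and identically distributed. The number of unmarked cycles before the first marked one is geometric. These cycles and their number are independent of the past and of the first marked cycle. Since that marked cycle determines $\Upsilon_{\tau_s}$, conditioning on the endpoint does not change their law. ∎

### D. The expansion

For a cycle put $\xi=A-A'$, and let $\mu$ be its mean conditional on having no mark. Define
$$\Xi_s=\sum_{\text{counted cycles in batch }s}(\xi-\mu).$$
Write $A_s,A'_s$ for the values of $A,A'$ on the whole of batch $s$.

**Lemma S1.4.** With probability at least $1-\delta/2$, all $T_k$ lie in $[T/2,T]$, all nonzero counts satisfy $\hat N_e/N_e\in[1/2,2]$, and every retained edge satisfies
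$$\rho\le\tfrac12,\qquad n\ge c\beta\hat N_e, \tag{S2}$$
$$\sum_s|A_s-A'_s-\Xi_s|\le CKM\Lambda,\qquad |A_*-n|+|A'_*-n|\le CK(\sqrt{n\Lambda}+M\Lambda), \tag{S3}$$
$$\Big|Y_e-(u_i-u_j)-\frac1n\sum_s\Xi_s\Big|\le\frac{C\gamma_k}{\hat N_e}. \tag{S4}$$

*Proof.* We will exclude at most $10LJ^2T$ events, each of probability at most $e^{-3\Lambda}$. Their total probability is below $\delta/2$.

Chernoff bounds with $m\ge100\Lambda$ give the statements about $T_k$ and $\hat N_e/N_e$. By Lemma S1.1 we may also assume the following for every edge:

- Each of the first $T$ pieces has $A,A'\le CK\Lambda$ and at most $C\Lambda/\beta$ transitions on $e$.
- For each $w\le T$, the first $w$ pieces have at most $C(w+\Lambda)/\beta$ transitions on $e$.

A cycle started at any $i$-regeneration lies within one piece and ends with that piece. It follows that the uncounted part of a batch lies in at most two pieces. It also follows that, apart from the initial segment, every unmarked piece before $T_k$ is a counted cycle. Hence
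$$N_e\le C(n+M+\Lambda)/\beta .$$
For a retained edge and large $C_0$, this gives
$$n\ge c\beta\hat N_e\ge c'C_0K^2M\Lambda. \tag{S5}$$

Given $\mathcal S$, each $\rho G_s$ is stochastically smaller than a unit exponential. Thus $\rho n\le2M$ except with probability $(2/e)^M\le e^{-3\Lambda}$. Together with (S5), this forces $\rho\le1/2$ and proves (S2).

When $\rho\le1/2$, conditioning a cycle to be unmarked at most doubles the tail bounds in Lemma S1.1. Since $\mathbb EA=1$,
$$\big|\mathbb E[A-1\mid\text{unmarked}]\big|=\frac{|\mathbb E[A-1;\text{marked}]|}{1-\rho}\le2\rho+2\int_0^\infty\min\{\rho,4e^{-x/(8K)}\}\,dx\le CK\rho\Lambda .$$
The same holds for $A'$. Because $\rho n\le2M$, the total conditional bias of the counted cycles is at most $CKM\Lambda$. The uncounted parts of the batches also contribute at most $CKM\Lambda$. This proves the first bound in (S3). Bernstein's inequality, applied given $\mathcal S$ and the $n_s$, proves the second.

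By (S5), both $x=A_*/n-1$ and $x'=A'_*/n-1$ are at most $1/2$ in absolute value, and
$$x^2+x'^2\le CK^2M\Lambda/n .$$
Apply $|\log(1+x)-x|\le x^2$ and (S3). This bounds the left side of (S4) by $CK^2M\Lambda/n$, which is at most $C\gamma_k/\hat N_e$. ∎

## S2. Proofs of the Upper Bounds

### A. Proof of Theorem IV.1

For a retained edge, set $U_e=n^{-1}\sum_s\Xi_s$ when (S2) holds, and $U_e=0$ otherwise. Put
$$\sigma_e=\frac{CK}{\sqrt{\beta\hat N_e}},\qquad b_e=\frac{CK}{\beta\hat N_e}.$$
Condition on $\mathcal S$ and the $n_s$, apply Lemma S1.3 and (S1), and then average over the $n_s$. This gives
$$\log\mathbb E[e^{zU_e}\mid\mathcal S]\le z^2\sigma_e^2\qquad\text{for }|z|\le1/b_e .$$

The flow $\theta$ is $\mathcal S$-measurable. Within state $k$, put
$$\sigma_{(k)}=\sum_{e\in E_k}|\theta_e|\sigma_e,\qquad b_{(k)}=\sum_{e\in E_k}|\theta_e|b_e .$$
Apply Hölder's inequality to the edges with $\theta_e\ne0$, using the weights
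$$w_e=\frac{|\theta_e|}2\Big(\frac{\sigma_e}{\sigma_{(k)}}+\frac{b_e}{b_{(k)}}\Big),$$
which sum to one. For $|z|\le1/(2b_{(k)})$ we have $|z\theta_e|/w_e\le1/b_e$, and so
$$\log\mathbb E\Big[\exp\Big(z\sum_{e\in E_k}\theta_eU_e\Big)\,\Big|\,\mathcal S\Big]\le z^2\sum_e\frac{\theta_e^2\sigma_e^2}{w_e}\le2z^2\sigma_{(k)}^2 .$$

The states are independent given $\mathcal S$. With $x=\log(4/\delta)$, Chernoff's bound shows that, except with probability $\delta/2$,
$$\Big|\sum_e\theta_eU_e\Big|\le\Big(8x\sum_k\sigma_{(k)}^2\Big)^{1/2}+4x\max_kb_{(k)} .$$
Since $\theta$ is a unit flow,
$$\hat\Delta-\Delta=\sum_e\theta_e\big(Y_e-(u_i-u_j)\big).$$
Now apply (S4). The term containing $\max_kb_{(k)}$ is absorbed into the second term of (3), because $x\le\Lambda$. ∎

### B. Proof of Theorem IV.2

In this proof constants may depend on $L,J,K,\beta$. We have $M\le Cm\le C\Lambda$, and for large $T$ every edge with $\hat N_e\ge\Lambda^5$ is retained. All statements concern such edges, of which there are boundedly many. We work on the event constructed in Lemma S1.4.

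*Step 1: the number of cycles is predictable from $\mathcal S$.* Put $\bar n=\mathbb E[n\mid\mathcal S]$. By Lemma S1.3,
$$n-\bar n=O_P(\sqrt m/\rho).$$
Each piece has at most $C\Lambda$ transitions on $e$. The probability that two of the $m$ marks for $e$ fall in the same piece is therefore at most $Cm^2\Lambda/\Lambda^5\to0$.

If they fall in different pieces, then $\sum_sI_s\ge m-1$, because every piece ends with an $i$-regeneration. Each $G_s$ has mean at least $1/(2\rho)$ and variance at most $\rho^{-2}$. Hence $n\ge m/(4\rho)$ with probability tending to one. We conclude that $n/\bar n\to1$ in probability and that, with probability tending to one,
$$\rho\le\tfrac12,\qquad \rho\bar n\ge m/5,\qquad \bar n\ge c\hat N_e. \tag{S6}$$
These conditions are $\mathcal S$-measurable, so we may assume them.

*Step 2: normal approximation.* Restore the edge index and define
$$W_{k,s}=\frac1r\sum_{e\in E_k}\frac{\theta_e\,\Xi_{e,s}}{\bar n_e}.$$
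Given $\mathcal S$, these variables are independent and centered. Lemmas S1.1 and S1.3 give
$$\mathbb E[\Xi_{e,s}^2\mid\mathcal S]\le C\,\mathbb E[n_{e,s}\mid\mathcal S],\qquad \mathbb E[\Xi_{e,s}^4\mid\mathcal S]\le C\rho_e^{-2}.$$
Also $|\theta_e|/r\le\sqrt{\hat N_e}\le C\sqrt{\bar n_e}$. Using (S6), we obtain
$$v^2:=\sum_{k,s}\mathbb E[W_{k,s}^2\mid\mathcal S]\le C,\qquad \sum_{k,s}\mathbb E[W_{k,s}^4\mid\mathcal S]\le C/m .$$

By Lyapunov's CLT, the conditional law of $\sum W_{k,s}$ approaches $N(0,v^2)$ uniformly in the Lévy metric. The case $v\to0$ follows from Chebyshev's inequality. A conditional quantile coupling then gives a standard normal $Z$, independent of $\mathcal S$, with
$$\sum W_{k,s}=vZ+o_P(1).$$
The fourth-moment bound also gives $\sum W_{k,s}^2=v^2+o_P(1)$.

The remainder in (S4) contributes at most $Cr\Lambda^2/\Lambda^{5/2}=o(r)$ to $\hat\Delta$. Moreover, $\sum_s\Xi_{e,s}=O_P(\sqrt{\bar n_e})$ and $n_e/\bar n_e\to1$. Therefore
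$$(\hat\Delta-\Delta)/r=vZ+o_P(1). \tag{S7}$$

*Step 3: the variance estimator.* For one edge, the difference in (2) equals
$$\frac{A_s}{A_*}-\frac{A'_s}{A'_*}=\frac{A_s-A'_s}{A_*}+\frac{A'_s}{A'_*}\cdot\frac{A'_*-A_*}{A_*}. \tag{S8}$$
By (S3), both $A_*/\bar n$ and $A'_*/\bar n$ tend to one. Since $M\Lambda=o(\sqrt{\bar n})$ and $\sum_s\Xi_s^2=O_P(\bar n)$, the first term of (S8) differs from $\Xi_s/\bar n$ by $o_P(\bar n^{-1/2})$, in Euclidean norm over $s$.

For the second term, (S3) gives $A'_*-A_*=O_P(\sqrt{\bar n})$. The counted cycles of a batch contribute to $A'_s$ an amount with conditional second moment at most $C\rho^{-2}$, and the rest of the batch contributes at most $C\Lambda$. Thus, by (S6),
$$\sum_s(A'_s)^2=O_P(m\rho^{-2}+m\Lambda^2)=o_P(\bar n^2).$$
The second term of (S8) therefore also has norm $o_P(\bar n^{-1/2})$.

Multiplying by $\theta_e/r$ and summing over edges yields
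$$\hat\sigma/r=\Big(\sum W_{k,s}^2\Big)^{1/2}+o_P(1)=v+o_P(1).$$
Together with (S7) and $v\le C$, this proves the theorem. ∎

## S3. Proof of the Lower Bound

We use a two-point argument, choosing the two points by convex duality as in [20].

*The perturbation.* Let $\mathcal K$ be the compact convex set of vectors $g+h$ with $\sum n_eg_e^2\le1$ and $|h_e|\le1/n_e$. The objective defining $W$ is $\max_{w\in\mathcal K}\langle\theta,w\rangle$. The infimum of $\langle\theta,w\rangle$ over unit flows is $v_a-v_b$ if $w_e=v_i-v_j$ for some $v$, and is $-\infty$ otherwise.

By the minimax theorem, followed by division by $22$, there is a vector $u$ with
$$u_a-u_b=\frac W{22},\qquad u_i-u_j=g_e+h_e,\qquad \sum_en_eg_e^2\le\frac1{22^2},\qquad |h_e|\le\frac1{22n_e}.$$

*The kernels.* The space consists of the vertices and one trap $z_e$ for each edge $e=(i,j)$. The state for $e$ starts at $i$, has usable cells $\{i\}$ and $\{j\}$, and has biasing function $\mathbf 1_{\{i,j,z_e\}}$. Put $p=n_e/T$ and $\eta=1/(10T)$, and set
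$$P(i,j)=p,\qquad P(j,i)=p',\qquad P(i,z_e)=P(j,z_e)=\eta,$$
$$P(z_e,i)=\varepsilon s,\qquad P(z_e,j)=\varepsilon(1-s).$$
The chain holds with the remaining probability, and jumps to $i$ from any point outside these three. Its invariant law satisfies
$$\frac{\pi(i)}{\pi(j)}=\frac{p'+\eta s}{p+\eta(1-s)},\qquad \pi(z_e)=\frac\eta\varepsilon\big(\pi(i)+\pi(j)\big). \tag{S9}$$

In the first problem take $p'=p$, $s=1/2$, and $q=1$ on the vertices. Property 3 is immediate.

In the second problem take $q(i)=e^{u_i}$ and define $p'$ by
$$p'+\eta/2=(p+\eta/2)e^{g_e}.$$
At $s=1/2$, the logarithm of the ratio in (S9) is $g_e$. As $s$ ranges over $[0,1]$, it moves in each direction by at least
$$\frac{\eta/2}{p+\eta}\ge\frac1{22n_e}.$$
We may therefore choose $s$ so that it equals $g_e+h_e=u_i-u_j$.

In each problem, set $q(z_e)=(\eta/\varepsilon)(q(i)+q(j))$. Then every kernel has the required invariant density, and property 1 holds.

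*Indistinguishability.* First make the traps absorbing, so that $s$ has no effect. The kernels then differ only in row $j$, and $|p'-p|\le1.1\,p|g_e|$. Bounding relative entropy by the chi-square divergence gives at most $2(p'-p)^2/p$ per step. The total over all steps and states is at most
$$3\sum_en_eg_e^2\le3/484 .$$
By Pinsker's inequality, the total variation distance is below $0.06$. Restoring the returns from the traps adds at most $2LT\varepsilon$, so property 2 holds for small $\varepsilon$.

Finally, an interval with coverage $0.9$ in both problems contains both values of $\Delta$ with probability at least $1-0.1-(0.1+0.1)=0.7$ in the first problem. ∎
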